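# ON THE FINITE CONVERGENCE OF THE RELAXED PROJECTION METHOD FOR THE SFPMOS UNDER SLATER CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the relaxed projection method for the split feasibility problem with multiple output sets (SFPMOS) finds an exact solution in finitely many steps. The sets are level sets of convex functionals whose subdifferentials are bounded on bounded sets. The stepsizes are multiplied by independent copies of a positive random variable $\rho$ with $\mathbb E\rho^2<2\mathbb E\rho$. With the variable stepsize, the method stops almost surely on every finite-dimensional problem satisfying Slater's condition if and only if $\operatorname{ess\,sup}\rho\ge2$. In Hilbert spaces it does so if and only if $\rho$ is unbounded. For a doubling tail, such as a Pareto tail, the worst-case median number of steps on Lipschitz problems with condition number $K$ has the exact order $K^2/\mathbb P(\rho>K^2)$. For such tails we also treat solution sets without interior. If Slater's condition holds for the non-affine constraints and the equalities have closed range, then almost surely the iterates converge linearly, and every constraint that some solution satisfies strictly is violated only finitely often. As an application, an atomless law of this kind and a starting point with a density yield strictly complementary solutions of solvable linear programs.

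**Keywords.** Finite convergence; Multiple output sets; Random relaxation; Relaxed projection; Split feasibility problem.

## 1. Introduction

The split feasibility problem of Censor and Elfving [4] asks for a point of a closed convex set $C$ whose image under a bounded linear operator lies in a closed convex set $Q$. Byrne's CQ algorithm [2] solves it by projections onto $C$ and $Q$. For level sets of convex functionals, Yang [23] replaced these by explicit projections onto half-spaces.

Reich, Truong and Mai [20] introduced the version with multiple output sets. With $Q_0=C$ and $A_0=I$, it is the problem of finding a point of
$$\Omega=\{x\in H_0: A_ix\in Q_i,\ i=0,1,\dots,N\}.\tag{1.1}$$
For $Q_i=\{y\in H_i:q_i(y)\le0\}$, Xue and Cui [22] studied the iteration
$$x_{n+1}=x_n-\rho_n\tau_n\sum_{i=0}^NA_i^*(I-P_{Q_n^i})A_ix_n,\tag{1.2}$$
where $Q_n^i$ is obtained by linearizing $q_i$ at $A_ix_n$. Here $\tau_n$ is either the fixed stepsize $1/\sum_i\|A_i\|^2$ or a variable stepsize that needs no operator norms, and $\rho_n\equiv\rho\in(0,2)$. They proved weak convergence. Their variable-step algorithm has a stopping test, but the analysis concerns the runs in which the test is never passed. We ask when it is passed.

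There are two classical approaches to finite convergence. Motzkin and Schoenberg [15] proved that successive reflections solve a finite system of linear inequalities with nonempty interior in finitely many steps. They also treated exact reflections in a convex body, and Goffin [8] obtained termination for linear systems when the relaxation exceeds a threshold depending on the problem.

For general convex inequalities, one instead pushes each step beyond the half-space by a prescribed amount; see [1, 6, 7, 12, 18]. When the size of the interior is unknown, the weakest requirement we know is that of Kolobov, Reich and Zalas [13]: these amounts tend to zero more slowly than every geometric sequence. These finite convergence theorems need an interior point of the sets treated in this way.

We add nothing to (1.2) and only choose the numbers $\rho_n$, independently of the problem. Random relaxations were used for steepest descent by Raydan and Svaiter [19]. Combettes and Madariaga [5] showed that half-space methods still converge when the relaxations exceed $2$, provided that $\mathbb E\rho(2-\rho)>0$. For independent, identically distributed relaxations satisfying this condition, we prove the following.

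1. With the variable stepsize, (1.2) stops almost surely on all finite-dimensional problems with a Slater point exactly when $\operatorname{ess\,sup}\rho\ge2$. Thus the uniform law on $(0,2)$ suffices, although no constant in $(0,2)$ does. We also characterize the deterministic sequences in $[\varepsilon,2]$ with this property (Theorem 4.1).
2. In Hilbert spaces, with either stepsize, the exact condition is that $\rho$ be unbounded (Theorem 5.2).
3. For Lipschitz functionals and unbounded $\rho$, the stopping time has a bound independent of the dimension. The bound is sharp for doubling tails (Theorem 5.3). In contrast, reflections can need exponentially many steps in the dimension on well-conditioned problems (Proposition 4.2).
4. For doubling tails, no interior is needed. Under the weak Slater condition (W) below, the iterates converge linearly, and each constraint that some solution satisfies strictly is eventually satisfied by every iterate (Theorem 5.5).

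The convergence theorems rest on one estimate, Lemma 3.4, which compares the current violation with the total weight of all future steps. Finally, we apply the last result to linear programming.

## 2. Preliminaries

Let $\Lambda=\{0,\dots,N\}$. The spaces $H_i$ are real separable Hilbert spaces, the operators $A_i:H_0\to H_i$ are bounded and linear, and $A_0=I$. Each $q_i:H_i\to\mathbb R$ is convex and continuous, and $\partial q_i$ is bounded on bounded sets. We assume $\Omega\ne\emptyset$ and write
$$L=\sum_{i\in\Lambda}\|A_i\|^2,\qquad f_i=q_i\circ A_i,\qquad f=\max_{i\in\Lambda}f_i,\qquad f^+=\max\{f,0\}.$$

We call an index $i$ *affine* if $q_i$ is an affine functional or $q_i=\|\cdot-b_i\|$. In the second case we call it an *equality*. We use Slater's condition and its weak form.

**(S)** There is $z$ with $f(z)<0$.

**(W)** There is $z\in\Omega$ with $f_i(z)<0$ for every non-affine $i$, and the operator $x\mapsto(A_ix)_{i\text{ an equality}}$ has closed range.

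Clearly (S) implies (W). Every consistent finite-dimensional system of linear equations and inequalities satisfies (W). The following error bounds are standard.

**Lemma 2.1.** *Under* (W)*, for every bounded set there is $\gamma$ such that $\operatorname{dist}(x,\Omega)\le\gamma f^+(x)$ on that set. If $f(z)=-\sigma<0$, then $\operatorname{dist}(x,\Omega)\le\|x-z\|f^+(x)/\sigma$ for all $x$.*

*Proof.* For the second claim, put $\epsilon=f^+(x)$. By convexity, $(\sigma x+\epsilon z)/(\sigma+\epsilon)\in\Omega$.

For the first, let $D$ be the set defined by the affine indices. By the closed range assumption, $x$ is within $O(f^+(x))$ of the affine subspace defined by the equalities. On this subspace the finitely many affine inequalities involve only finitely many directions, so Hoffman's bound [11] gives $\|x-P_Dx\|=O(f^+(x))$. Since $f$ is Lipschitz on bounded sets, $f^+(P_Dx)=O(f^+(x))$. Now move $P_Dx$ towards $z$ as above. This stays in $D$ and restores the non-affine constraints. □

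A random variable $\rho>0$ is *admissible* if
$$\mathbb E\rho^2<\infty\quad\text{and}\quad\beta:=\mathbb E\rho(2-\rho)>0.$$
Then $\beta\le1$, $\mathbb E\rho<2$ and $\mathbb E\rho^2<4$. Put $p(t)=\mathbb P(\rho>t)$. The tail is *doubling* if $p(2t)\ge cp(t)$ for some $c>0$ and all $t>0$. In that case $\rho$ is unbounded.

The uniform law on $(0,2)$ is admissible. For every $a>2$, the Pareto law
$$p(t)=\min\{1,(s/t)^a\},\qquad s=\frac{a-2}{a-1},\tag{2.1}$$
is doubling, and it is admissible because $\mathbb E\rho^2=\mathbb E\rho$.

In the random case, $\rho_n$ has the law of $\rho$, is $\mathcal F_{n+1}$-measurable, and is independent of $\mathcal F_n$, where $\{\mathcal F_n\}$ is a filtration.

**Lemma 2.2.** *Let the tail be doubling, and let $a_n\ge0$ be $\mathcal F_n$-measurable. Then $\limsup_n\rho_na_n\in\{0,\infty\}$ almost surely.*

*Proof.* Let $s>0$ be rational, and put $p(\infty)=0$. By Lévy's conditional Borel–Cantelli lemma [21], almost surely $\rho_na_n>s$ holds infinitely often if and only if $\sum_np(s/a_n)=\infty$. By doubling, the divergence of this series does not depend on $s$. □

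## 3. The Algorithm

**Algorithm 3.1.** Choose $x_0\in H_0$. If $x_n\in\Omega$, stop. Otherwise choose $\zeta_n^i\in\partial q_i(A_ix_n)$ and put
$$\lambda_n^i=\begin{cases}f_i(x_n)/\|\zeta_n^i\|^2,&f_i(x_n)>0,\\0,&\text{otherwise},\end{cases}\qquad F_n=\sum_{i}\lambda_n^iA_i^*\zeta_n^i,\qquad S_n=\sum_i\|\lambda_n^i\zeta_n^i\|^2.$$
Set
$$x_{n+1}=x_n-\rho_n\tau_nF_n,$$
where $\tau_n=1/L$ (*fixed stepsize*) or $\tau_n=S_n/\|F_n\|^2$ (*variable stepsize*).

This is (1.2), since $\lambda_n^i\zeta_n^i=(I-P_{Q_n^i})A_ix_n$. The subgradients may be chosen arbitrarily, except that in the random case $\zeta_n^i$ must be $\mathcal F_n$-measurable.

Let $T\le\infty$ be the stopping index. For $n\ge T$ we put $x_n=x_T$, $\lambda_n^i=0$ and $\tau_n=1/L$. We write $d_n=\operatorname{dist}(x_n,\Omega)$.

**Lemma 3.2.** *For $n<T$ and $y\in H_0$, we have $F_n\neq0$ and*
$$\langle F_n,x_n-y\rangle\ge S_n-\sum_i\lambda_n^if_i(y),\tag{3.1}$$
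$$\tau_n\ge1/L,\qquad\tau_n\|F_n\|\le d_n,\qquad\tau_nS_n\le d_n^2,\tag{3.2}$$
$$\|x_{n+1}-y\|^2\le\|x_n-y\|^2-\rho_n(2-\rho_n)\tau_nS_n+2\rho_n\tau_n\sum_i\lambda_n^if_i(y).\tag{3.3}$$

*Proof.* Since $S_n=\sum_i\lambda_n^if_i(x_n)$, the subgradient inequalities give (3.1). Taking $y=P_\Omega x_n$ yields $0<S_n\le\|F_n\|d_n$. The Cauchy–Schwarz inequality gives $\|F_n\|^2\le LS_n$. Hence both stepsizes satisfy $1/L\le\tau_n\le S_n/\|F_n\|^2$, and (3.2) follows. To obtain (3.3), expand the square and use (3.1) and $\tau_n\|F_n\|^2\le S_n$. □

From now on assume (W). Let
$$J=\{i\in\Lambda:f_i(y)<0\text{ for some }y\in\Omega\},\qquad\varphi=\max_{i\in J}f_i.$$
We may suppose $J\neq\emptyset$, since an extra output with $A_i=0$ and $q_i\equiv-1$ changes nothing. By averaging, there is $z\in\Omega$ with $\varphi(z)=-\sigma<0$.

Every $i\notin J$ is affine, so
$$X=\{x:f_i(x)=0\text{ for all }i\notin J\}$$
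is a closed affine subspace containing $\Omega$. Let $\Pi$ be the orthogonal projection onto $X-X$. Then $\Pi A_i^*\zeta_n^i=0$ for $i\notin J$. Define
$$y_n=P_Xx_n,\qquad m_n=\rho_n\tau_n\sum_{i\in J}\lambda_n^i,\qquad M_n=\sum_{k\ge n}m_k.$$
Thus $m_n>0$ exactly when $x_n$ violates a constraint in $J$. Under (S) we simply have $J=\Lambda$, $\varphi=f$, $\Pi=I$ and $y_n=x_n$.

When $m_n>0$, let $g_n$ be the average of the vectors $A_i^*\zeta_n^i$, $i\in J$, with weights proportional to $\lambda_n^i$. When $m_n=0$, read $m_ng_n$ as $0$. Then
$$y_{n+1}=y_n-m_n\Pi g_n,\qquad\sigma m_n\le\rho_nd_n\|x_n-z\|.\tag{3.4}$$
The inequality follows from (3.1) with $y=z$ and from (3.2). If $\|\zeta_n^i\|\le G$ for all $i$, and $\Gamma=G\sqrt L$, then
$$\tau_nS_n\ge f^+(x_n)^2/\Gamma^2,\qquad m_n\ge\rho_n\varphi(x_n)/\Gamma^2.\tag{3.5}$$
Only violated constraints enter $g_n$, so for $m_n>0$ we also have
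$$\|g_n\|\le\Gamma,\qquad\langle g_n,y-x_n\rangle\le\varphi(y)\quad(y\in H_0).\tag{3.6}$$

Linear convergence under an error bound is well known; see [3, 5, 17]. We prove the form that we need.

**Lemma 3.3.** *Assume* (W)*, and let $\rho$ be admissible. Almost surely there are $\bar x\in\Omega$ and $\theta<1$ such that $\|x_n-\bar x\|+M_n=O(\theta^n)$.*

*Proof.* By (3.3), $\|x_n-z\|^2$ is a nonnegative supermartingale. Let $T_R$ be the first $n$ with $\|x_n-z\|>R$. The maximal inequality gives
$$\mathbb P(T_R<\infty)\le\|x_0-z\|^2/R^2.\tag{3.7}$$
Choose $\Gamma$ for the ball of radius $R$ about $z$. By Lemma 2.1, there is $\kappa>1$ such that $d_n\le\kappa f^+(x_n)/\Gamma$ for $n<T_R$. Put $D_n=d_n\mathbf 1_{\{n<T_R\}}$. From (3.3) with $y=P_\Omega x_n$ and from (3.5),
$$\mathbb E[D_{n+1}^2\mid\mathcal F_n]\le(1-\beta/\kappa^2)D_n^2.\tag{3.8}$$
Hence $\mathbb E\sum_n\theta^{-n}(1+\rho_n)D_n<\infty$ for some $\theta<1$. By (3.2) and (3.4), the quantities $d_n$, $\|x_{n+1}-x_n\|$ and $m_n$ are $O(\theta^n)$ almost surely on $\{T_R=\infty\}$. Let $R\to\infty$ through the integers. □

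Consider any run with $x_n\to\bar x\in\Omega$ and $M_0<\infty$, and choose one $\Gamma$ for the whole run. Whenever $M_n>0$, put
$$u_n=\frac{y_n-\bar x}{M_n}=\frac1{M_n}\sum_{k\ge n}m_k\Pi g_k.$$
For $y\in X$ we have $\Pi(y-\bar x)=y-\bar x$, so (3.6) gives
$$\|u_n\|\le\Gamma,\qquad\langle u_n,y-\bar x\rangle\le\varphi(y)+\Gamma\sup_{k\ge n}\|x_k-\bar x\|.\tag{3.9}$$
The next lemma is the main tool. It holds for arbitrary positive relaxations.

**Lemma 3.4.** *Assume* (W)*. Suppose that $x_n\to\bar x\in\Omega$, that $M_0<\infty$, and that $m_n>0$ infinitely often. Then there are $c,c'>0$ such that, for all large $n$,*
$$cM_n\le\varphi(y_n)\le c'\|y_n-\bar x\|\le c'\Gamma M_n.$$

*Proof.* The second inequality holds because $\varphi(\bar x)\le0$ and $\varphi$ is Lipschitz on bounded sets. The third follows from (3.9).

For the first, take a subsequence along which $\varphi(y_n)/M_n$ tends to its lower limit and $u_n\rightharpoonup u$. By (3.9),
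$$\langle u,y-\bar x\rangle\le\varphi(y)\qquad\text{for every }y\in X.$$
The choice $y=z$ shows that $u\ne0$. The choice $y=y_n$ gives $\langle u,u_n\rangle\le\varphi(y_n)/M_n$ for every $n$. Passing to the limit along the same subsequence, we obtain
$$\liminf_n\frac{\varphi(y_n)}{M_n}\ge\|u\|^2>0.\qquad\square$$

## 4. Relaxations Near Two

In this section we use the variable stepsize and the following compactness condition.

**(C)** For each $i$, if $\{v_n\}$ converges in norm in $H_i$ and $\zeta_n\in\partial q_i(v_n)$, then $\{\zeta_n\}$ has a norm-convergent subsequence.

It holds if, for each $i$, either $H_i$ is finite-dimensional or $q_i$ is Fréchet differentiable. The relevant property of the relaxations is the following.

**(R)** For every $\eta>0$, there are arbitrarily long runs of consecutive indices with $\rho_n\ge2-\eta$.

**Theorem 4.1.** *Consider Algorithm 3.1 with the variable stepsize.*

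(i) *Let $\{\rho_n\}\subset[\varepsilon,2]$ be deterministic, with $\varepsilon>0$. The algorithm stops for every problem satisfying* (S) *and* (C)*, every $x_0$ and every choice of subgradients if and only if* (R) *holds.*

(ii) *Let $\rho$ be admissible. The algorithm stops almost surely in each of these cases if and only if $\operatorname{ess\,sup}\rho\ge2$.*

*In both parts, the condition is already necessary for problems in $\mathbb R^2$.*

*Proof. Sufficiency.* In case (i), (3.3) gives $\|x_{n+1}-z\|^2\le\|x_n-z\|^2-2\sigma m_n$. So the run is bounded and $M_0<\infty$. By (3.4)–(3.6), it converges to some $\bar x\in\Omega$. In case (ii), the same conclusions and (R) hold almost surely, by Lemma 3.3 and independence.

Fix such a run and suppose that $T=\infty$. Put $e_n=\|x_n-\bar x\|$. By Lemma 3.4, the ratios of $e_n$, $M_n$ and $f(x_n)$ are bounded above and away from zero for large $n$. Hence (3.5) provides $\theta\in(0,1)$ such that, for large $n$,
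$$M_{n+1}\le\theta M_n\qquad\text{whenever }\rho_n\ge1.\tag{4.1}$$

Following the idea of [15], we show that a near-reflection cannot reduce $e_n$ by much. By (C) and the closedness of the graph of $\partial q_i$, there are $\xi_n^i\in\partial q_i(A_i\bar x)$ with $\|\zeta_n^i-\xi_n^i\|\to0$. For large $n$, $\lambda_n^i>0$ implies $f_i(\bar x)=0$, and then
$$\langle\zeta_n^i,A_i(x_n-\bar x)\rangle\le\langle\xi_n^i,A_i(x_n-\bar x)\rangle+o(e_n)\le f_i(x_n)+o(e_n).$$
Thus $\langle F_n,x_n-\bar x\rangle\le S_n+o(e_n)\sum_i\lambda_n^i$. Since $\tau_n\|F_n\|^2=S_n$, it follows that
$$e_{n+1}^2\ge e_n^2-\rho_n(2-\rho_n)\tau_nS_n-o(e_n)m_n.$$
Here $\tau_nS_n\le e_n^2$ and $m_n\le M_n=O(e_n)$. Choose $\eta>0$ with $1-3\eta>\theta^2$. For large $n$,
$$e_{n+1}^2\ge(1-3\eta)e_n^2\qquad\text{whenever }\rho_n\ge2-\eta.\tag{4.2}$$
By (4.1) and (4.2), a late run of $k$ such indices multiplies $e_n/M_n$ by at least $(\sqrt{1-3\eta}/\theta)^k$. By (R), $k$ can be arbitrarily large. This contradicts the two-sided bound on $e_n/M_n$.

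*Necessity.* Take $H_0=H_1=\mathbb R^2$, $N=1$, $A_1=I$, $q_0\equiv-1$ and $q_1(s,t)=|s|+at$, where $0<a\le1$. Start at $(0,1)$ and use the subgradients $(\pm1,a)$.

If $x_n=(s,t)$ with $t>0$, put $b=|s|/(at)$ and $r=\rho_n/(1+a^2)$. The values at the next iterate are
$$t'=t\bigl(1-a^2r(1+b)\bigr),\qquad b'=\frac{|b-r(1+b)|}{1-a^2r(1+b)}.$$
Given $B$, we can choose $a$ so small that $b\le B$ and $\rho_n\le2$ imply
$$t'>0,\qquad b'\le|1-r|b+3,\qquad\text{and}\quad b'\le\max\{b,3\}\ \text{ if }r\le1.\tag{4.3}$$
For the last bound, note that $b'\le b$ when $b\ge r(1+b)$ and $a^2b\le1$. When $b<r(1+b)$, the numerator is at most $1$.

If (R) fails in case (i), there are $k$ and $\eta\in(0,\varepsilon/2]$ such that any $k$ consecutive indices include one with $|1-r|\le1-\eta$. A block of $k$ steps then takes $b$ to at most $(1-\eta)b+3k$. By induction, $b\le B:=3k/\eta+3k$ throughout.

If $\rho\le2-\eta$ almost surely in case (ii), with $0<\eta\le1$, then (4.3) keeps $b\le B:=3/\eta$. In both cases $t$ remains positive, so no iterate is feasible. □

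In particular, the endpoint $\rho_n\equiv2$ gives finite convergence under (S) and (C). It can, however, take very long.

We say that a problem with starting point $x_0$ has *condition number at most $K$* if all $q_i$ are $G$-Lipschitz and there is $z$ with
$$f(z)=-\sigma<0,\qquad G\sqrt L\,\|x_0-z\|\le K\sigma.$$
All examples below have $N=1$, $A_1=I$, $q_0\equiv-1$ and $q_1=q$. Thus $L=2$, and the variable stepsize equals $1$.

**Proposition 4.2.** *There is $c>0$ with the following property. For every sequence $\{\rho_n\}\subset[1,2]$ and all large $d$, there is a problem in $\mathbb R^d$ with condition number at most $12$ on which the variable stepsize gives $T\ge e^{cd}$.*

*Proof.* By concentration of measure on the sphere, there are unit vectors $v_0,\dots,v_n\in\mathbb R^{d-1}$ with $n\ge e^{cd}$ and $|\langle v_k,v_l\rangle|\le1/16$ for $k\ne l$. Put $w_k=(1/4,v_k)$, so that $0\le\langle w_k,w_l\rangle\le1/8$ for $k\neq l$. Define
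$$x_0=0,\qquad x_{k+1}=x_k-\rho_k2^{-k}\frac{w_k}{\|w_k\|^2},\qquad q(x)=\max_{0\le l\le n}\{2^{-l}+\langle w_l,x-x_l\rangle\}.$$
At $x_k$, a term with $l<k$ is at most $2^{-l}(1-\rho_l)\le0$. A term with $l>k$ is at most $2^{-l}+\frac14\sum_{j=k}^{l-1}2^{-j}<2^{-k}$. Hence $q(x_k)=2^{-k}$ and $\partial q(x_k)=\{w_k\}$, so $x_0,\dots,x_n$ are the iterates and are infeasible.

Finally, $z=(-8,0)$ satisfies $q(z)=-1$, and $8\sqrt2\sqrt{17/16}<12$. □

## 5. Unbounded Relaxations

We now drop (C) and allow either stepsize. We begin with a problem on which termination requires many large relaxations.

**Lemma 5.1.** *For each integer $r\ge1$, there are a problem in $\ell^2$ with condition number at most $\sqrt{32r}$ and numbers $t_0,\dots,t_r>r$ with the following property. For each $\eta\in(0,1)$, the subgradients can be chosen, using only the past, so that $T>n$ whenever*

(a) *fewer than $r$ of $\rho_0,\dots,\rho_{n-1}$ exceed $r$, and*

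(b) *no product $\rho_k\tau_k$ with $k<n$ lies in $\bigcup_j((1-\eta)t_j,t_j)$.*

*Proof.* Index an orthonormal basis $\{e_\alpha\}$ by the words $\alpha$ over $\mathbb N$ of length $|\alpha|\le r+1$. Write $x(\alpha)=\langle x,e_\alpha\rangle$, and let $\alpha k$ denote $\alpha$ followed by $k$. Let $\{s_k\}$ enumerate the positive rationals.

Put $c_0=1/(2r)$ and $c_{j+1}=c_j+c_j^2$. Since $1/c_{j+1}\ge1/c_j-1$, we have $c_j\le1/r$ for $j\le r$. Let $t_j=1+1/c_j$. Define
$$\ell_\emptyset(x)=\sqrt{c_0}\,x(\emptyset),\qquad\ell_{\alpha k}(x)=\ell_\alpha(x)-c_{|\alpha|}x(\alpha k)-s_k,$$
$$q(x)=\sup\{\ell_\alpha(x)+x(\alpha k):|\alpha|\le r,\ k\in\mathbb N\}.$$
The gradient $w_\alpha$ of $\ell_\alpha$ is supported on the prefixes of $\alpha$, and $\|w_\alpha\|^2=c_{|\alpha|}$. So $q$ is finite, convex and $\sqrt2$-Lipschitz. Take $x_0=e_\emptyset$ and $z=-e_\emptyset$. Since $q(z)=-\sqrt{c_0}$, the condition number is at most $\sqrt{32r}$.

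We maintain a current word $\alpha$, initially empty, such that the finitely supported iterate $x$ has three properties.

1. We have $v:=\ell_\alpha(x)>0$, and $x(\mu k)=0$ unless $\mu$ is a prefix of $\alpha$, possibly $\alpha$ itself.
2. For all $k$, $x(\alpha k)\le0$ and $\ell_{\alpha k}(x)\le\ell_\alpha(x)$.
3. For every proper prefix $\mu$ of $\alpha$ and all $k$, $\ell_\mu(x)+x(\mu k)\le0$. Moreover, $\ell_{\mu k}(x)\le0$ unless $\mu k$ is a prefix of $\alpha$.

These imply $q(x)=v$. Indeed, the terms belonging to prefixes of $\alpha$ are at most $v$. Any other word has a shortest prefix $\mu k$ that is not a prefix of $\alpha$, and by property 1 its terms are at most $\ell_{\mu k}(x)\le v$. The value $v$ is attained whenever $x(\alpha k)=0$.

Choose the first $k$ with $x(\alpha k)=0$ and $(1-\eta)v<s_k<v$, and use the subgradient $w=w_\alpha+e_{\alpha k}$. Let $j=|\alpha|$, and let $t$ be the product of the current relaxation and stepsize. The next iterate $x'=x-tvw/(1+c_j)$ satisfies
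$$\ell_\alpha(x')=v(1-t/t_j),\qquad\ell_{\alpha k}(x')=v-s_k\in(0,\eta v),\qquad x'(\alpha k)<0.$$
For $l\ne k$, the quantities $x(\alpha l)$ and $\ell_{\alpha l}-\ell_\alpha$ do not change.

The functionals in property 3 do not increase. This is because $\langle w_\mu,w\rangle=c_{|\mu|}$, while $\langle e_{\mu l},w\rangle$ equals $-c_{|\mu|}$ if $\mu l$ is a prefix of $\alpha$ and $0$ otherwise.

Consequently, if $t\le(1-\eta)t_j$, the three properties persist with the word $\alpha$. If $t\ge t_j$, they hold with the word $\alpha k$. By (b), one of these cases occurs. The second requires a relaxation larger than $r$, since the stepsize is $1$ or $1/2$. By (a), the word therefore stays shorter than $r$, and $q(x_0),\dots,q(x_n)$ are all positive. □

**Theorem 5.2.** *Let $\rho$ be admissible, and use either stepsize. Algorithm 3.1 stops almost surely for every problem satisfying* (S)*, every $x_0$ and every choice of subgradients if and only if $\rho$ is unbounded.*

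*Proof.* Almost surely on $\{T=\infty\}$, Lemmas 3.3 and 3.4 and (3.5) give, for large $n$,
$$f(x_n)\ge cM_n\ge cm_n\ge c\rho_nf(x_n)/\Gamma^2.$$
Since $f(x_n)>0$, the sequence $\{\rho_n\}$ is bounded on this event. If $\rho$ is unbounded, the event is therefore null.

If $\rho$ is bounded, apply Lemma 5.1 with $\eta=1/2$ and $r\ge2\operatorname{ess\,sup}\rho$. Then $T=\infty$ almost surely. □

We next determine the number of iterations.

**Theorem 5.3.** *Let $\rho$ be admissible and unbounded, and use either stepsize. There is $K_0$, depending only on the law of $\rho$, such that the following hold for $K\ge K_0$.*

(i) *For every problem with condition number at most $K$ and every choice of subgradients,*
$$\mathbb P\Bigl(T\le\frac{400K^2}{p(180K^2)}\Bigr)\ge\frac23.$$

(ii) *For some such problem in $\ell^2$ and some choice of subgradients,*
$$\mathbb P\Bigl(T\ge\frac{K^2}{256\,p(K^2/64)}\Bigr)\ge\frac23.$$

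*In particular, if the tail is doubling, the worst-case median of $T$ has the exact order $K^2/p(K^2)$.*

*Proof.* (i) We may assume $x_0\notin\Omega$. Put $\Gamma=G\sqrt L$ and
$$R=3\|x_0-z\|,\quad\kappa=3K,\quad t=20\kappa^2,\quad h=\lceil10\kappa^2\rceil,\quad\Delta=\lceil1/p(t)\rceil.$$
Then $R/\sigma\le\kappa/\Gamma$. Also $\Delta\ge t^2/\mathbb E\rho^2\ge100\kappa^4$. We consider three events.

The first is $T_R=\infty$. By (3.7), it has probability at least $8/9$.

To define the second, put $\widetilde M_l=\sum_{n\ge l}m_n\mathbf 1_{\{n<T_R\}}$ and $\theta=1-\beta/(2\kappa^2)$. By Lemma 2.1, $D_k\le\kappa f^+(x_k)/\Gamma$, so (3.8) holds with the present $\kappa$. Together with (3.4), it gives
$$\mathbb E[\widetilde M_{k+\Delta}\mid\mathcal F_k]\le\frac{2\kappa}{\Gamma}\,\frac{\theta^\Delta}{1-\theta}\,D_k\le\frac{4\kappa^4\theta^\Delta}{\beta}\,\frac{f^+(x_k)}{\Gamma^2}.$$
The second event is
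$$\Gamma^2\widetilde M_{k+\Delta}\le f^+(x_k)/\kappa\qquad\text{for all }k<4h\Delta.\tag{5.1}$$
By Markov's inequality and a union bound, it fails with probability at most
$$16h\Delta\kappa^5\theta^\Delta/\beta\le16\Delta^4e^{-\beta\sqrt\Delta/2}/\beta,$$
which tends to $0$ as $K\to\infty$.

Each of the $2h$ intervals $[(2j-1)\Delta,2j\Delta)$, $1\le j\le2h$, contains an index with $\rho_k>t$ with probability at least $1-1/e>1/2$, independently of the others. The third event is that at least $h$ of them do. Its probability tends to $1$ as $K\to\infty$.

For large $K$, the three events hold together with probability at least $2/3$. Suppose that they hold and that $T\ge4h\Delta$. Choose a set $I$ of $h$ indices in $[\Delta,4h\Delta)$, at least $\Delta$ apart, with $\rho_k>t$. Since $\|x_k-\bar x\|\le\Gamma M_k$, inequality (3.9) gives
$$\langle u_l,y-\bar x\rangle\le f(y)+\Gamma^2M_l\qquad(l\in I,\ y\in H_0).\tag{5.2}$$
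By (5.1) with $k=0$, we have $\Gamma^2M_l\le f(x_0)/\kappa\le\sigma/3$. So (5.2) with $y=z$ yields
$$\langle u_l,\bar x-z\rangle\ge\sigma/2\qquad(l\in I).$$
For $k<l$ in $I$, take $y=x_k$ in (5.2). By (5.1) and (3.5),
$$\langle u_l,u_k\rangle\le\frac{2f(x_k)}{M_k}\le\frac{2\Gamma^2}{t}.$$

We now count these vectors as in Novikoff's analysis of the perceptron [16]. Since $\|\bar x-z\|\le R$,
$$\frac{h^2\Gamma^2}{4\kappa^2}\le\Bigl(\frac{h\sigma}{2R}\Bigr)^2\le\Bigl\|\sum_{k\in I}u_k\Bigr\|^2\le h\Gamma^2+\frac{2h^2\Gamma^2}{t}\le\frac{h^2\Gamma^2}{5\kappa^2}.$$
This is a contradiction. Hence $T<4h\Delta$, which is at most $400K^2/p(180K^2)$ for large $K$.

(ii) Apply Lemma 5.1 with $r=\lfloor K^2/32\rfloor\ge K^2/64$ and $n=\lfloor r/(4p(r))\rfloor$. By Markov's inequality, (a) fails with probability at most $1/4$. The open intervals in (b) decrease to the empty set as $\eta\to0$. So we can choose $\eta$ such that (b) fails with probability at most $1/12$. With probability at least $2/3$, we obtain $T\ge n+1\ge r/(4p(r))$, which proves the claim. □

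**Remark 5.4.** For the law (2.1), the order is $K^{2a+2}$. Every admissible law has $p(t)\le4/t^2$, so the infimum of the attainable exponents is exactly $6$. This concerns iteration (1.2) with independent, identically distributed relaxations. Methods whose steps are tuned to a known Slater margin need only $O(K^2)$ iterations [16, 18].

Finally, we allow $\Omega$ to have empty interior. The algorithm is not told which indices belong to $J$.

**Theorem 5.5.** *Assume* (W)*. Let $\rho$ be admissible with a doubling tail, and use either stepsize. Almost surely, $\{x_n\}$ converges linearly to some $\bar x\in\Omega$, and for all sufficiently large $n$,*
$$A_ix_n\in Q_i\quad\text{for every }i\in J,\qquad P_Xx_n=\bar x.$$

*Proof.* Linear convergence is Lemma 3.3. Define
$$a_n=\frac{\tau_n\sum_{i\in J}\lambda_n^i}{\varphi(y_n)}\quad\text{if }\varphi(y_n)>0,\qquad a_n=0\quad\text{otherwise}.$$
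This variable is $\mathcal F_n$-measurable, although $M_n$ and $\bar x$ need not be.

Consider a run that satisfies the conclusions of Lemmas 2.2 and 3.3, and suppose that $m_n>0$ infinitely often. By Lemma 3.4, for large $n$ we have $\varphi(y_n)>0$ and
$$c\rho_na_n\le\frac{m_n}{M_n}\le c'\Gamma\rho_na_n.$$
Since $m_n\le M_n$, the left inequality shows that $\rho_na_n$ is bounded. By Lemma 2.2, it tends to $0$. The right inequality then gives
$$\frac{M_{n+1}}{M_n}=1-\frac{m_n}{M_n}\to1.$$
This contradicts $0<M_n=O(\theta^n)$.

Therefore $m_n=0$ for all large $n$, which means that all constraints in $J$ hold. By (3.4), $y_n$ is eventually constant, and its limit is $\bar x$. □

**Remark 5.6.** Exact projections are included. If $Q_i\ne H_i$ has nonempty interior, take for $q_i$ the signed distance to its boundary. This functional is convex and $1$-Lipschitz, and $P_{Q_n^i}A_ix_n=P_{Q_i}A_ix_n$.

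We do not know whether Theorem 5.5 holds in finite dimensions for the variable stepsize and the uniform law on $(0,2)$.

## 6. An application

For linear systems, Theorem 5.5 needs no constraint qualification, and it also locates the limit.

**Corollary 6.1.** *Let the spaces be finite-dimensional, let every index be affine, and let $\Omega\ne\emptyset$. Let $\rho$ be admissible and atomless, with a doubling tail. Let $x_0$ have a density and be independent of $\{\rho_n\}$. Then, with either stepsize, Algorithm 3.1 almost surely converges linearly to a point of the relative interior of $\Omega$.*

*Proof.* The set $\Omega$ contains a neighborhood of $z$ in $X$, so $X$ is its affine hull. The relative boundary of $\Omega$ is null in $X$, and its preimage $Z$ under $P_X$ is Lebesgue null in $H_0$. By Theorem 5.5, applied conditionally on $x_0$, we have $\bar x=P_Xx_n$ for some $n$. It therefore suffices to show that every $x_n$ has a density, since then almost surely no iterate lies in $Z$.

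The iteration has the form $x_{n+1}=x_n-\rho_n\Phi(x_n)$, with $\Phi=0$ on $\Omega$. The map $\Phi$ is smooth outside the boundary of $\Omega$ and finitely many hyperplanes. At each such point $x$, the polynomial $t\mapsto\det(I-t\Phi'(x))$ has finitely many zeros.

Since $\rho$ is atomless, Fubini's theorem shows that, for almost every value of $\rho$, the map $I-\rho\Phi$ is a local diffeomorphism on an open set of full measure. Preimages of null sets under such a map are null. By independence and induction, every $x_n$ has a density. □

Consider the linear program $\min\{\langle c,u\rangle:Bu=b,\ u\ge0\}$, and assume that it has a solution. Its primal-dual solutions $x=(u,v)$ are described by
$$Bu=b,\qquad\langle c,u\rangle=\langle b,v\rangle,\qquad u\ge0,\qquad B^{\mathsf T}v\le c.\tag{6.1}$$
This is an SFPMOS with $C=H_0$, two equalities, and one affine output for each scalar inequality.

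**Corollary 6.2.** *Let $\rho$ and $x_0$ be as in Corollary 6.1. Then Algorithm 3.1, applied to* (6.1)*, almost surely converges linearly to a strictly complementary solution $(\bar u,\bar v)$. That is, every component of $\bar u+c-B^{\mathsf T}\bar v$ is positive.*

*Proof.* By the Goldman–Tucker theorem [9], some solution of (6.1) is strictly complementary. An affine function that is nonnegative on $\Omega$ and positive at one of its points is positive on its relative interior. Now apply Corollary 6.1. □

**Remark 6.3.** Convergence to strictly complementary solutions is a known property of interior-point methods [10]. In identification theorems for first-order methods, nondegeneracy of the limit is usually a hypothesis; see, e.g., [14]. In Corollary 6.2 it is a conclusion.
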